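# PRIMAL-DUAL PATH VALUE FUNCTIONALS OF OBSTACLE PROBLEMS: CHARACTERIZATION ON BOUNDED INTERVALS AND LIMITS OF MODEL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods for obstacle problems select the regularization parameter $\gamma$ from a rational model of the path value functional $V$. For symmetric second order elliptic operators, $H^1$-obstacles, and the infeasible path, the functions which occur as $V$ on a bounded interval $[0,\Gamma]$ are determined exactly, together with the possible optimal values. Apart from two trivial families, they are the increasing functions for which $\gamma(V(\gamma)-V(0)-\gamma\dot V(\gamma))^{-1/2}$ is positive and strongly concave and satisfies two endpoint inequalities. It follows that the model of Hintermüller and Kunisch is the best lower bound for later values of $V$ that can be inferred from earlier ones. It also follows that no update based on earlier values alone guarantees a reduction factor below one for all obstacles. For the feasible path and the Laplacian, every continuous, convex, nondecreasing function of $1/\gamma$ on a compact interval is approximated by value functionals after rescaling $\gamma$, and the model-based update can be undefined for polynomial data.

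**Key words.** path-following methods, Moreau–Yosida regularization, obstacle problem, value function, model function

**AMS subject classifications.** 49M15, 49J40, 65K05, 90C31

**1. Introduction.** Active set strategies for obstacle problems deteriorate under mesh refinement [14]. A standard remedy is to apply them to regularized problems [9] and to drive the regularization parameter to infinity. In the simplest version the constraint $y\le\psi$ on the minimization of a quadratic energy $J$ is replaced by a penalty, which leads to the value functional

$$V(\gamma)=\min_y\ J(y)+\frac\gamma2|(y-\psi)^+|_{L^2}^2 .\tag{1}$$

Hintermüller and Kunisch [5] proved that $V$ is increasing and concave. Guided by these properties, they fitted the model

$$m(\gamma)=C_1-\frac{C_2}{E+\gamma}\tag{2}$$

to $V(0)$, $V(\gamma_k)$, and $\dot V(\gamma_k)$. They then used it to choose $\gamma_{k+1}$, with the aim that

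$$|V^*-V(\gamma_{k+1})|\le\tau_k|V^*-V(\gamma_k)|,\qquad V^*=\lim_{\gamma\to\infty}V(\gamma),\tag{3}$$

for given $\tau_k\in(0,1)$. Further qualitative properties of $V$ might lead to better models and to a guarantee of (3). The purpose of this work is to find out how far this approach can be taken.

We show that there is essentially one further property. The function

$$h(\gamma)=\frac{\gamma}{\sqrt{2\,(V(\gamma)-V(0)-\gamma\dot V(\gamma))}},\tag{4}$$

which is the reciprocal of the dual energy norm of the constraint violation, is strongly concave on bounded intervals for every nontrivial obstacle. Wherever $V$ has three derivatives, this gives

$$\gamma\dddot V+3\ddot V+\frac{3\gamma^2\ddot V^2}{2\,(V-V(0)-\gamma\dot V)}<0.\tag{5}$$

Our main result is the converse. Every increasing function on $[0,\Gamma]$ for which (4) is positive and strongly concave and satisfies one inequality at each endpoint coincides, up to an additive constant, with the value functional of an $H^1$-obstacle. The domain and the operator enter only through the first eigenvalue.

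Given $V$ on $[0,\gamma_k]$, we can therefore list exactly the possible values of $V^*$, of $V(\gamma_{k+1})$, and of the reduction factor in (3). The model (2) turns out to be the sharp lower envelope. For every nontrivial obstacle, the update derived from it satisfies the strict reverse of (3) at each step. The feasible path of [5] behaves differently. Up to approximation and rescaling, its value functional is an arbitrary convex nondecreasing function of $1/\gamma$, and the corresponding update can break down.

Paths and their value functionals have since been studied for state constraints [6, 7], elastic contact [16], and control of variational inequalities [11]. Model functions originate in Tikhonov regularization [8, 12], and general properties of value functions are treated in [1, 10, 17]. To our knowledge, neither the concavity of (4) for inequality constraints nor a realization theorem appears in this literature.

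Some of our ingredients have known counterparts. For a fixed active set, concavity of (4) is the concavity of the secular equation, due to Reinsch [15]; see also [13]. We show that, by the maximum principle, the motion of the active set contributes with the same sign. The nonstrict inequality $m\le V$ can also be read off from the known convexity of the Pareto curve [1, 17]. Our construction uses oscillating obstacles, whose averaged behavior resembles the rough contact models of [4]. In spirit the result is related to the realization of prescribed convergence curves for GMRES [3].

Section 2 fixes the setting and states the characterization. A differential equation for the path is derived in section 3. Necessity of the conditions is proved in section 4, and sufficiency in section 5. Section 6 treats model functions in the infeasible and feasible cases, and section 7 draws the consequences for path-following algorithms.

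**2. Problem statement, regularization, and main result.** Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded, connected Lipschitz domain, and let

$$a(v,w)=\int_\Omega\Big(\sum a_{ij}v_{x_i}w_{x_j}+d\,vw\Big),$$

where the $a_{ij}=a_{ji}\in L^\infty(\Omega)$ are uniformly elliptic and $0\le d\in L^\infty(\Omega)$. We equip $H=H_0^1(\Omega)$ with the inner product $a$ and its norm $\|\cdot\|$. The associated operator is $A:H\to H^{-1}(\Omega)$. We write $\|v\|_*=\|A^{-1}v\|$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$.

The following facts are standard [2, Chapter 8]. If $0\le c\in L^\infty(\Omega)$ and $0\le v\in L^2(\Omega)$, $v\ne0$, then $(A+c)^{-1}v$ has a positive essential infimum on each compact subset of $\Omega$. The first eigenvalue $\kappa>0$ of $A$ is simple and has a positive bounded eigenfunction $\phi$, which we normalize by $|\phi|_{L^2}=1$.

Fix $f\in L^2(\Omega)$. An *obstacle* is a function $\psi\in H^1(\Omega)$ with $\psi|_{\partial\Omega}\ge0$. We study

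$$\min\ J(y)=\tfrac12a(y,y)-(f,y)\quad\text{over }y\in H,\ y\le\psi,\tag{P}$$

with solution $y^*$, and its regularization

$$V(\gamma)=\min_{y\in H}\ J(y)+\frac1{2\gamma}|(\bar\lambda+\gamma(y-\psi))^+|_{L^2}^2,\tag{$P_\gamma$}$$

with solution $y_\gamma$. Except in sections 6.2 and 7.2 we take $\bar\lambda=0$, the *infeasible case*. Then $V$ is given by (1) for all $\gamma\ge0$, and $y_0=\hat y:=A^{-1}f$.

By [5, Proposition 2.1 and Corollary 4.3], $y_\gamma\to y^*$ in $H$ as $\gamma\to\infty$, and $\dot V(\gamma)=\frac12|(y_\gamma-\psi)^+|_{L^2}^2$. Since $J(y_\gamma)\le V(\gamma)\le J(y^*)$, we have $V^*=J(y^*)$. With

$$g=\hat y-\psi,\qquad w_\gamma=\hat y-y_\gamma,\qquad v_\gamma=(g-w_\gamma)^+,\qquad u_\gamma=A^{-1}v_\gamma,$$

the optimality condition and the value functional become

$$Aw_\gamma=\gamma v_\gamma,\qquad V(\gamma)-V(0)=\tfrac12\|w_\gamma\|^2+\tfrac\gamma2|v_\gamma|_{L^2}^2 .\tag{6}$$

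Let $U\in C^1[0,\Gamma]$ be such that $Y_U(\gamma)=U(\gamma)-U(0)-\gamma\dot U(\gamma)$ is positive on $(0,\Gamma]$. We define

$$h_U=\frac{\gamma}{\sqrt{2Y_U}},\qquad E_U=\frac{\gamma^2\dot U}{Y_U},\qquad C_U=U+(\gamma+E_U)\dot U .$$

Direct computation gives

$$\dot U=\frac{E_U}{2h_U^2},\qquad U-U(0)=\frac{\gamma(\gamma+E_U)}{2h_U^2},\qquad C_U-U(0)=\frac{(\gamma+E_U)^2}{2h_U^2},\tag{7}$$

and

$$\frac{d}{d\gamma}\,\frac{U(\gamma)-U(0)}{\gamma}=-\frac1{2h_U(\gamma)^2}.\tag{8}$$

The numbers $E_V(\gamma)$ and $C_V(\gamma)$ are the parameters $E$ and $C_1$ of the model (2) fitted at $0$ and $\gamma$; see [5, (43)]. If $g^+\ne0$, then (6) shows that $v_\gamma\ne0$ for all $\gamma$, and that

$$Y_V(\gamma)=\tfrac12\|w_\gamma\|^2,\qquad h_V(\gamma)=\|u_\gamma\|^{-1},\qquad |v_\gamma|_{L^2}^2=E_V(\gamma)\|u_\gamma\|^2 .\tag{9}$$

We call an obstacle *trivial* if $g\le0$ or if $g=c\phi$ with a constant $c>0$. In the first case $V$ is constant. In the second, $V(\gamma)=V(0)+\frac{c^2\kappa\gamma}{2(\kappa+\gamma)}$, so the model (2) is exact and $h_V$ is affine.

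Superscripts $r$ and $l$ denote right and left derivatives. A function $h$ is *strongly concave* if $h(\gamma)+c\gamma^2/2$ is concave for some $c>0$.

**DEFINITION 2.1.** *A function $U\in C^1[0,\Gamma]$ is admissible if $\dot U>0$ and $Y_U>0$ on $(0,\Gamma]$, and*

- (A1) *$h_U$ extends to a continuous, positive, strongly concave function on $[0,\Gamma]$;*
- (A2) *$\kappa\,\dot h_U^r(0)<h_U(0)$;*
- (A3) *$(\Gamma+E_U(\Gamma))\,\dot h_U^l(\Gamma)>h_U(\Gamma)$.*

For admissible $U$ the function $h_U$ is Lipschitz continuous and increasing. By concavity, $D_U=h_U/\dot h_U^r-\gamma$ is nondecreasing, and (A2), (A3) give

$$\kappa<D_U(0)\le D_U(\gamma)\le D_U(\Gamma-)<E_U(\Gamma)\qquad\text{for }0\le\gamma<\Gamma.\tag{10}$$

**THEOREM 2.2.** *Let $\Omega$, $a$, and $f$ be as above, $\bar\lambda=0$, and $0<\Gamma<\infty$. For $U:[0,\Gamma]\to\mathbb R$ and $U^*\in\mathbb R$ the following are equivalent.*

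- (a) *There is a nontrivial obstacle with $V=U$ on $[0,\Gamma]$ and $V^*=U^*$.*
- (b) *$U$ is admissible, $U(0)=J(\hat y)$, and $U^*>C_U(\Gamma)$.*

*The obstacle in* (a) *can be taken in $H_0^1(\Omega)$.*

*Remark 2.1.* We have $\sqrt{2(V(\gamma)-V(0))}=\min_{w}(\|w\|^2+\gamma|(g-w)^+|_{L^2}^2)^{1/2}$. Shifting $w$ shows that this quantity changes by at most $\|\zeta\|$ when $\zeta\in H$ is added to $\psi$. Hence every pair $(U,U^*)$ in (b) is a uniform limit of pairs that belong to obstacles in $C_c^\infty(\Omega)$. We do not claim exact realization by smooth obstacles, or on all of $[0,\infty)$.

**3. The primal-dual path.** For $c\in L^\infty(\Omega)$ let $K[c]$ be the self-adjoint operator on $H$ given by $K[c]z=A^{-1}(cz)$, so that $a(K[c]z,z')=(cz,z')$. It is monotone in $c$, and $0\le K[c]\le\kappa^{-1}$ if $0\le c\le1$. By the Hölder and Sobolev inequalities, bounded a.e. convergence of $c$ implies norm convergence of $K[c]$.

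For self-adjoint $K$ with $0\le K\le\kappa^{-1}$ and $\gamma\ge0$ we set

$$B(\gamma,K)=K(I+\gamma K)^{-1}.$$

This operator has the same eigenvectors as $K$, and $0\le B\le\kappa^{-1}$. Moreover,

$$\partial_\gamma B=-B^2,\qquad B(\gamma,K')-B(\gamma,K)=\int_0^1S_\tau(K'-K)S_\tau\,d\tau,\tag{11}$$

where $S_\tau=(I+\gamma K+\gamma\tau(K'-K))^{-1}$. Thus $B$ is monotone in $K$ and Lipschitz in $K$ with constant one.

Let $\chi_\gamma^r$ and $\chi_\gamma^l$ be the characteristic functions of $\{g>w_\gamma\}$ and $\{g\ge w_\gamma\}$, and put $K_\gamma^{r}=K[\chi_\gamma^{r}]$, $K_\gamma^{l}=K[\chi_\gamma^{l}]$. The next result restates the monotonicity and one-sided differentiability of the path [5, 9] in the form we need.

**PROPOSITION 3.1.** *Let $g^+\ne0$. Then $w_\gamma$ is increasing in $\gamma$, and $w_\gamma$, $u_\gamma$ are Lipschitz continuous in $H$. The family $K_\gamma^r$ is nonincreasing and right continuous in norm, with left limits $K_\gamma^l$. Further,*

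$$\dot u_\gamma^r=-B(\gamma,K_\gamma^r)u_\gamma\quad(\gamma\ge0),\qquad \dot u_\gamma^l=-B(\gamma,K_\gamma^l)u_\gamma\quad(\gamma>0).$$

*Proof.* For $0\le s<t$ write $v_s-v_t=c\,(w_t-w_s)$ with a measurable function $0\le c\le1$. By (6),

$$(A+sc)(w_t-w_s)=(t-s)v_t .$$

Hence $w_t>w_s$ a.e. and $0\le v_t\le g^+$, and Lipschitz continuity follows. We also obtain

$$\frac{u_t-u_s}{t-s}=-B(s,K[c])u_t,\qquad \chi_t^r\le\chi_t^l\le c\le\chi_s^r\le\chi_s^l .$$

Along monotone sequences, $\chi_t^r\to\chi_s^r$ a.e. as $t\downarrow s$, and $\chi_s^l\to\chi_t^l$ a.e. as $s\uparrow t$. The remaining assertions follow by passing to these limits. $\square$

The next two lemmas serve in both directions of Theorem 2.2.

**LEMMA 3.2.** *For $\gamma\in[0,\Gamma)$ let $K_\gamma$ be self-adjoint with $0\le K_\gamma\le\kappa^{-1}$, and put $B_\gamma=B(\gamma,K_\gamma)$. Let $u_\gamma\in H\setminus\{0\}$ satisfy $\dot u_\gamma^r=-B_\gamma u_\gamma$ for every $\gamma$. Set*

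$$h=\|u\|^{-1},\qquad e=hu,\qquad\beta=a(Be,e),\qquad\sigma=\|(B-\beta)e\| .$$

*Then $\dot h^r=h\beta$ and $\dot e^r=-(B-\beta)e$. For each $s$, as $t\downarrow s$,*

$$\dot h^r(t)-\dot h^r(s)=-3h(s)\sigma(s)^2(t-s)+h(t)\,a\big((B(t,K_t)-B(t,K_s))e_t,e_t\big)+o(t-s).\tag{12}$$

*Proof.* The first two formulas follow from the chain rule. By (11), the function $t\mapsto h(t)\,a(B(t,K_s)e_t,e_t)$ has at $t=s$ the right derivative

$$h\big(\beta^2-\|Be\|^2-2a(Be,(B-\beta)e)\big).$$

Since $(B-\beta)e$ is orthogonal to $e$, we have $\|Be\|^2=\beta^2+\sigma^2$ and $a(Be,(B-\beta)e)=\sigma^2$. The derivative is therefore $-3h\sigma^2$, which is (12). $\square$

**LEMMA 3.3.** *Let $F:[0,\Gamma)\to\mathbb R$ have left limits, with $F(t)\le F(t-)$. Assume that $\limsup_{t\downarrow s}(F(t)-F(s))/(t-s)\le-c$ for every $s$. Then $F(t)-F(s)\le-c(t-s)$ whenever $s<t$.*

*Proof.* Let $c'<c$, and consider the set of $\tau\in[s,t]$ with $F(\tau)-F(s)\le-c'(\tau-s)$. By the first assumption it contains its supremum. By the second, this supremum is $t$. $\square$

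**4. The primal-dual path value functional.** In this section the obstacle is nontrivial, and we prove that (a) implies (b) in Theorem 2.2. We write $h=h_V$ and $E=E_V$. The quantities of Lemma 3.2 formed with $K_\gamma^r$ and $K_\gamma^l$ are denoted by $\beta^r,\sigma^r$ and $\beta^l,\sigma^l$. By (9) and Proposition 3.1, $h$ is locally Lipschitz on $[0,\infty)$, with $\dot h^r=h\beta^r$ and $\dot h^l=h\beta^l$.

**LEMMA 4.1.** *The function $u_\gamma$ is an eigenvector neither of $K_\gamma^r$, $\gamma\ge0$, nor of $K_\gamma^l$, $\gamma>0$.*

*Proof.* Otherwise $\chi u_\gamma=kv_\gamma$ for a constant $k$, where $\chi$ is $\chi^r_\gamma$ or $\chi^l_\gamma$. Since $u_\gamma>0$ and $\chi\neq0$, we have $k>0$.

On a ball compactly contained in $\Omega$ we have $u_\gamma\ge\delta$ for some $\delta>0$. There $\delta\chi=\min(kv_\gamma,\delta)$ belongs to $H^1$, so the characteristic function $\chi$ is constant on the ball. As $\Omega$ is connected, $\chi\equiv1$.

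Thus $u_\gamma=kAu_\gamma$ is a positive eigenfunction of $A$, and hence a multiple of $\phi$. Then $v_\gamma>0$, and $g=\gamma u_\gamma+v_\gamma$ is a positive multiple of $\phi$, which was excluded. $\square$

**PROPOSITION 4.2.** *The function $h$ is strongly concave on every interval $[0,\Gamma]$.*

*Proof.* The function $\sigma^r$ is right continuous with left limits $\sigma^l$, and both are positive by Lemma 4.1. By compactness, $3h(\sigma^r)^2\ge c>0$ on $[0,\Gamma]$. Since $K_t^r\le K_s^r$ for $s<t$, the second term on the right of (12) is nonpositive. Likewise $\dot h^r(t)\le\dot h^l(t)=\dot h^r(t-)$. Lemma 3.3 gives $\dot h^r(t)-\dot h^r(s)\le-c(t-s)$. $\square$

**PROPOSITION 4.3.** *We have $\kappa\beta^r(0)<1$. For $\gamma>0$, both $(\gamma+E(\gamma))\beta^r(\gamma)$ and $(\gamma+E(\gamma))\beta^l(\gamma)$ exceed one.*

*Proof.* First, $\beta^r(0)=a(K_0^re_0,e_0)\le\kappa^{-1}$, and equality would make $u_0$ an eigenvector of $K_0^r$.

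Now let $\gamma>0$, drop the indices, and put $z=(I+\gamma K)^{-1}u$. Then $u=z+\gamma Kz$, $Bu=Kz$, and $\chi v=v$. Hence

$$\beta\|u\|^2=|\chi z|_{L^2}^2+\gamma\|Kz\|^2,\qquad\|u\|^2=(v,\chi z)+\gamma\,a(u,Kz).$$

The Cauchy–Schwarz inequality and (9) yield

$$\|u\|^4\le\big(|v|_{L^2}^2+\gamma\|u\|^2\big)\,\beta\|u\|^2=(E+\gamma)\beta\|u\|^4 .$$

Equality would make $Bu=Kz$ a multiple of $u$, contrary to Lemma 4.1. $\square$

Thus $V$ is admissible on every interval $[0,\Gamma]$. The condition on $V^*$ is established next.

**PROPOSITION 4.4.** *For every $\Gamma>0$ the function $(\gamma+E(\Gamma))^2\dot V(\gamma)$ is strictly increasing on $[\Gamma,\infty)$, and $V^*>C_V(\Gamma)$.*

*Proof.* The functions $E$ and $\dot V$ are locally Lipschitz on $(0,\infty)$. By (7), $\gamma+E=2h^2(V-V(0))/\gamma$. With (8) and Proposition 4.3 we find, almost everywhere,

$$\dot E=2\big((\gamma+E)\beta-1\big)>0,\qquad\frac{\ddot V}{\dot V}=\frac{\dot E}{E}-2\beta=\frac{2(\gamma\beta-1)}{E}>-\frac2{\gamma+E}.$$

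Since $E(\gamma)\ge E(\Gamma)$ for $\gamma\ge\Gamma$, the first claim follows. Integrating the resulting lower bound for $\dot V$ over $(\Gamma,\infty)$ gives $V^*-V(\Gamma)>(\Gamma+E(\Gamma))\dot V(\Gamma)$. $\square$

The following consequence holds on the whole half-line and motivates the construction in section 5. It says that $V$ is also the value functional of a problem with a single unknown.

**COROLLARY 4.5.** *For every nontrivial obstacle there is a bounded function $G\ge0$ on $(0,1)$ such that*

$$V(\gamma)-V(0)=\min_{t\in\mathbb R}\ \frac\kappa2t^2+\frac\gamma2\int_0^1\big((G(r)-t)^+\big)^2dr\qquad\text{for all }\gamma\ge0 .$$

*Proof.* The function $t(\gamma)=\gamma/(\sqrt\kappa\,h)=\|w_\gamma\|/\sqrt\kappa$ is bounded, and $\dot t=D_V\dot h/(\sqrt\kappa\,h^2)>0$ a.e. By (10), $\kappa/D_V$ is nonincreasing and right continuous with values in $(0,1)$. Hence there is $G$ with $0\le G\le t(\infty)$ and $\operatorname{meas}\{G>t(\gamma)\}=\kappa/D_V(\gamma)$. Since $h(\infty)=\infty$,

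$$\int_0^1(G-t(\gamma))^+=\int_\gamma^\infty\frac{\kappa\,\dot t}{D_V}=\frac{\sqrt\kappa}{h(\gamma)}=\frac{\kappa\,t(\gamma)}\gamma .$$

So $t(\gamma)$ is the minimizer, and the minimal value $W$ satisfies $W-\gamma\dot W=\kappa t^2/2=Y_V$. Thus $W-(V-V(0))$ is a constant multiple of $\gamma$. Being bounded, it vanishes. $\square$

**5. Obstacles with a prescribed value functional.** We now prove that (b) implies (a). We first construct the constraint violation at $\gamma=\Gamma$. We then solve the equation of Proposition 3.1 backward, choosing the active sets by feedback so that $\|u_\gamma\|=1/h_U(\gamma)$. Strong concavity forces these sets to be nested, and this allows us to read off the obstacle.

Throughout this section $h=h_U$, $E=E_U(\Gamma)$, and $\beta=\dot h^r/h$, with $\beta(\Gamma):=\beta(\Gamma-)$. We put

$$\hat e=\frac{\phi}{\sqrt\kappa},\qquad b_0(\gamma,\theta)=\frac{\theta}{\kappa+\gamma\theta},$$

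so that $\|\hat e\|=1$ and $B(\gamma,\theta A^{-1})\hat e=b_0(\gamma,\theta)\hat e$. Since $\beta=b_0(\gamma,\kappa/D_U)$, by (10) there are $\theta_0\in(\kappa/E,1)$ and $\eta>0$ with

$$b_0(\gamma,\theta_0)+\eta\le\beta(\gamma)\le b_0(\gamma,1)-\eta\qquad\text{on }[0,\Gamma].\tag{13}$$

The active sets will be sublevel sets of the sawtooth function

$$\rho_N(x)=\operatorname{dist}(Nx_1,2\mathbb Z)\in[0,1]$$

for one large integer $N$. Constants $C$, and those implied by $O(\cdot)$, do not depend on $N$.

**LEMMA 5.1.** *For every bounded Borel function $P$ on $[0,1]$,*

$$\Big\|K[P(\rho_N)]-\Big(\int_0^1P\Big)A^{-1}\Big\|\le\frac CN\int_0^1|P|,$$

*where $C$ depends only on $a$ and $\Omega$.*

*Proof.* Let $z\in C_c^\infty(\Omega)$, and let $F(x_1)$ be the integral of $z^2$ over the remaining variables. Then $\int|F'|\le C\|z\|^2$. On $\mathcal I=[j/N,(j+1)/N]$ the function $F$ differs from its mean by at most $\int_{\mathcal I}|F'|$, and $\rho_N$ maps $\mathcal I$ affinely onto $[0,1]$. Hence

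$$\Big|\int_{\mathcal I}P(\rho_N)F-\int_0^1P\int_{\mathcal I}F\Big|\le\frac1N\int_0^1|P|\int_{\mathcal I}|F'| .$$

Summation over $j$ bounds the quadratic form of the self-adjoint operator in question, and hence its norm. $\square$

For $g\in H$ let $\mathcal R(g)=\min\{\|w\|:w\in H,\ w\ge g\}$. Shifting $w$ shows that $|\mathcal R(g)-\mathcal R(g')|\le\|g-g'\|$. For the obstacle $\hat y-g$ we have $V^*=V(0)+\frac12\mathcal R(g)^2$.

**LEMMA 5.2.** *There is $M$ such that for all large $N$ there is a Lipschitz function $P:[0,1]\to[0,M]$, vanishing on $[\theta_0,1]$, for which $\bar v=\phi P(\rho_N)$ and $\bar u=A^{-1}\bar v$ satisfy*

$$\|\bar u\|=\frac1{h(\Gamma)},\qquad|\bar v|_{L^2}^2=2\dot U(\Gamma),\qquad\tfrac12\mathcal R(\Gamma\bar u+\bar v)^2=U^*-U(0),\tag{14}$$

*and $\|h(\Gamma)\bar u-\hat e\|\le C/N$.*

*Proof.* Let $\mathcal P$ be the convex set of Lipschitz functions with $0\le P\le P(0)$ and $P=0$ on $[\theta_0,1]$. On $\mathcal P$ define

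$$\Phi(P)=\Big(\int_0^1P,\ \int_0^1P^2,\ P(0)\Big),\qquad\Phi_N(P)=\Big(\sqrt\kappa\,\|\bar u\|,\ |\bar v|_{L^2}^2,\ \frac{\mathcal R(\Gamma\bar u+\bar v)-\Gamma\|\bar u\|}{\sqrt\kappa}\Big).$$

Then (14) means $\Phi_N(P)=p$, where

$$p_1=\frac{\sqrt\kappa}{h(\Gamma)},\qquad p_2=\frac{E}{h(\Gamma)^2},\qquad p_3=\frac{\sqrt{2(U^*-U(0))}-\Gamma/h(\Gamma)}{\sqrt\kappa}.$$

By (7), the inequalities $\theta_0>\kappa/E$ and $U^*>C_U(\Gamma)$ read

$$p_1^2/\theta_0<p_2<p_1p_3 .\tag{15}$$

We first show that $\Phi_N=\Phi+O(1/N)$, uniformly on subsets of $\mathcal P$ that are bounded in the Lipschitz norm. By Lemma 5.1,

$$\bar u=K[P(\rho_N)]\phi=\kappa^{-1}\Big(\int_0^1P\Big)\phi+O(1/N)\quad\text{in }H,\tag{16}$$

and $|\bar v|_{L^2}^2=a(K[P^2(\rho_N)]\phi,\phi)=\int P^2+O(1/N)$. This settles the first two components.

For the third, put $G=P+\Gamma\kappa^{-1}\int P$. By (16) it suffices to show that $\mathcal R(\phi G(\rho_N))=\sqrt\kappa\,G(0)+O(1/N)$. The choice $w=G(0)\phi$ gives the upper bound. For the lower bound let $\ell=N\phi\,\chi_{\{\rho_N<1/N\}}$. Lemma 5.1 gives $\|\ell\|_*=\kappa^{-1/2}+O(1/N)$. It also gives, for every $w\ge\phi G(\rho_N)$,

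$$\|\ell\|_*\|w\|\ge(\ell,\phi G(\rho_N))=G(0)+O(1/N).$$

Next we solve $\Phi(P_0)=p$. By (15), $p_1<\theta_0p_3$. Hence the convex set $\{P\in\mathcal P:\int P=p_1,\ P(0)=p_3\}$ contains $(p_1/\theta_0)\chi_{[0,\theta_0]}$ and $p_3\chi_{[0,p_1/p_3]}$ in its $L^2$-closure. Their squared norms are $p_1^2/\theta_0$ and $p_1p_3$. So (15) and the intermediate value theorem provide $P_0$.

Let $\zeta_1,\zeta_2\ge0$ be narrow Lipschitz bumps of integral one, located where $P_0=p_3/3$ and $P_0=2p_3/3$. For $\xi$ in a small ball about $0\in\mathbb R^3$,

$$P_\xi=\xi_1\zeta_1+\xi_2\zeta_2+(1+\xi_3)P_0$$

belongs to $\mathcal P$. The Jacobian determinant of $\xi\mapsto\Phi(P_\xi)$ at $0$ is $2p_3\int P_0(\zeta_2-\zeta_1)\ne0$. The continuous maps $\xi\mapsto\Phi_N(P_\xi)$ converge uniformly to this map. By Brouwer's degree, $\Phi_N(P_\xi)=p$ has a solution in the ball for all large $N$. For this solution $\int P_\xi=p_1+O(1/N)$, and the last assertion follows from (16). $\square$

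We abbreviate $K^\theta=K[\chi_{\{\rho_N<\theta\}}]$.

**LEMMA 5.3.** *For large $N$ there are a Lipschitz curve $u:[0,\Gamma]\to H$, a function $\theta:[0,\Gamma)\to(\theta_0,1)$, and $c_1>0$ such that $u_\Gamma=\bar u$ and*

$$\dot u_\gamma^r=-B(\gamma,K^{\theta(\gamma)})u_\gamma,\qquad\|u_\gamma\|=\frac1{h(\gamma)},\qquad\theta(t)-\theta(s)\le-c_1(t-s)\quad(s<t).$$

*Proof.* We have $K^0=0$, and by Lemma 5.1

$$\|K^{\theta'}-K^\theta-(\theta'-\theta)A^{-1}\|\le C|\theta'-\theta|/N.\tag{17}$$

For unit vectors $e$ with $\|e-\hat e\|<\delta$ put $b(\gamma,\theta,e)=a(B(\gamma,K^\theta)e,e)$. By (11) and (17), $b=b_0+O(\delta+1/N)$ and

$$\frac{b(\gamma,\theta',e)-b(\gamma,\theta,e)}{\theta'-\theta}=\int_0^1\frac{\kappa\,d\tau}{(\kappa+\gamma\theta+\gamma\tau(\theta'-\theta))^2}+O(\delta+1/N).$$

We fix $\delta>0$ so small that, for all large $N$, $|b-b_0|<\eta$ and

$$\frac{\kappa}{2(\kappa+\Gamma)^2}\le\frac{b(\gamma,\theta',e)-b(\gamma,\theta,e)}{\theta'-\theta}\le\frac2\kappa .\tag{18}$$

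By (13), the equation $b(\gamma,\theta,e)=\beta(\gamma)$ then has a unique solution $\Theta(\gamma,e)\in(\theta_0,1)$. By (18),

$$|\Theta(\gamma,e)-\Theta(\gamma',e')|\le C\big(|\gamma-\gamma'|+\|e-e'\|+|\beta(\gamma)-\beta(\gamma')|\big).\tag{19}$$

Consider the terminal value problem

$$\dot u_\gamma=-B\big(\gamma,K^{\Theta(\gamma,e_\gamma)}\big)u_\gamma,\qquad e_\gamma=u_\gamma/\|u_\gamma\|,\qquad u_\Gamma=\bar u .$$

Its right-hand side is locally Lipschitz in $u$, uniformly in $\gamma$, and it is right continuous with left limits in $\gamma$. The integral equation therefore has a Lipschitz solution to the left of $\Gamma$. Put $\theta(\gamma)=\Theta(\gamma,e_\gamma)$. Along the solution $\frac d{d\gamma}\log\|u_\gamma\|=-\beta(\gamma)$ a.e., so $\|u_\gamma\|=1/h(\gamma)$ by (14).

Since $\beta e$ is the orthogonal projection of $Be$ onto the span of $e$,

$$\|\dot e_\gamma^r\|=\sigma(\gamma)\le\big\|\big(B(\gamma,K^{\theta(\gamma)})-b_0(\gamma,\theta(\gamma))\big)e_\gamma\big\|\le\frac CN+\frac1\kappa\|e_\gamma-\hat e\| .$$

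Gronwall's inequality and Lemma 5.2 give $\|e_\gamma-\hat e\|+\sigma(\gamma)\le C/N$. For large $N$ the solution thus satisfies $\|e_\gamma-\hat e\|\le\delta/2$, and it extends to all of $[0,\Gamma]$.

It remains to prove that $\theta$ decreases. By (19), $\theta$ is right continuous with left limits. Since $\beta(t)\le\beta(t-)$, (18) gives $\theta(t)\le\theta(t-)$. By (A1) there is $c>0$, independent of $N$, with $\dot h^r(t)-\dot h^r(s)\le-c(t-s)$. Hence (12) yields, as $t\downarrow s$,

$$h(t)\big(b(t,\theta(t),e_t)-b(t,\theta(s),e_t)\big)\le(-c+CN^{-2})(t-s)+o(t-s).$$

Take $N$ so large that $CN^{-2}\le c/2$. By (18),

$$\limsup_{t\downarrow s}\frac{\theta(t)-\theta(s)}{t-s}\le-c_1,\qquad c_1=\frac{\kappa c}{4h(\Gamma)},$$

and Lemma 3.3 completes the proof. $\square$

*Proof of Theorem 2.2.* Only the implication from (b) to (a) remains. Fix a large $N$, and let $u$ and $\theta$ be as in Lemma 5.3. Define

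$$\chi_s=\chi_{\{\rho_N<\theta(s)\}},\qquad z_s=(I+sK^{\theta(s)})^{-1}u_s,\qquad v_s=Au_s,\qquad w_s=su_s .$$

We shall find an obstacle for which $v_s$ and $w_s$ have the meaning given to them in section 2. The differential equation gives $\dot u_s=-K^{\theta(s)}z_s$ and $\dot w_s=z_s$ a.e. Therefore

$$w_\gamma=\int_0^\gamma z_s\,ds,\qquad v_\gamma=\bar v+\int_\gamma^\Gamma\chi_sz_s\,ds,\qquad z_s=(A+s\chi_s)^{-1}v_s .\tag{20}$$

The last two relations form a linear Volterra equation for $v$ in $L^2(\Omega)$, with a bounded, positivity preserving kernel. We have $0\le\bar v\le M\phi$ and $0\le(A+s\chi_s)^{-1}\phi\le\phi/\kappa$. Successive approximation thus gives $0\le v_\gamma\le Me^{(\Gamma-\gamma)/\kappa}\phi$. In particular, the functions $z_s$ are nonnegative and bounded in $H\cap L^\infty(\Omega)$, uniformly in $s$.

Set

$$T(x)=\operatorname{meas}\{s\in(0,\Gamma):\rho_N(x)<\theta(s)\}.$$

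By Lemma 5.3, $T$ is Lipschitz with constant $N/c_1$. Moreover, $\chi_s(x)=1$ for $s<T(x)$ and $\chi_s(x)=0$ for $s>T(x)$. With a jointly measurable representative of $z$ we define

$$g(x)=v_0(x)=\bar v(x)+\int_0^{T(x)}z_s(x)\,ds .$$

To see that $g\in H$, approximate the integral in $L^2(\Omega)$ by $\int_0^\Gamma\min(1,(T-s)^+/\varepsilon)\,z_s\,ds\in H$, with $\varepsilon\downarrow0$. The gradients of these functions are bounded pointwise by

$$\int_0^\Gamma|\nabla z_s|\,ds+|\nabla T|\sup_s|z_s|_{L^\infty},$$

which belongs to $L^2(\Omega)$. Hence $g\in H$, and $\psi=\hat y-g$ is an obstacle in $H_0^1(\Omega)$.

By (20), for $0\le\gamma\le\Gamma$,

$$g(x)-w_\gamma(x)=\bar v(x)+\int_\gamma^{T(x)}z_s(x)\,ds .$$

Where $T\ge\gamma$, the right-hand side equals $v_\gamma\ge0$. Where $T<\gamma$, we have $\rho_N\ge\theta_0$, so that $\bar v=v_\gamma=0$ and $g-w_\gamma\le0$. Thus $Aw_\gamma=\gamma v_\gamma=\gamma(g-w_\gamma)^+$, and $\hat y-w_\gamma$ solves $(P_\gamma)$ for the obstacle $\psi$.

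By (9) and Lemma 5.3, $h_V=h_U$ on $[0,\Gamma]$. In particular, $\psi$ is nontrivial. By (14), $\dot V(\Gamma)=\dot U(\Gamma)$. Since $V(0)=U(0)$, (7) gives $V(\Gamma)=U(\Gamma)$, and then (8) gives $V=U$ on $[0,\Gamma]$.

Finally, the minimizer $\hat y-y^*$ in the definition of $\mathcal R(g)$ lies above $w_\Gamma$, by Proposition 3.1. Hence

$$\mathcal R(g)=\mathcal R(\max(g,w_\Gamma))=\mathcal R(\Gamma\bar u+\bar v),$$

and $V^*=U^*$ follows from (14). $\square$

**6. Model functions.** We now determine how much a model can predict about the value functional.

**6.1. Infeasible case.** Fix a nontrivial obstacle and $\Gamma>0$. Write $h=h_V$, $E=E_V(\Gamma)$, and $D=D_V(\Gamma-)$, so that $\kappa<D<E$. For $\mu\in[D,E]$ define

$$m_\mu(\gamma)=V(0)+\frac{\gamma}{2h(\Gamma)^2}\Big(E-\mu+\frac{(\Gamma+\mu)^2}{\gamma+\mu}\Big).$$

By (7) and (8), this is the continuation of $V$ beyond $\Gamma$ that results from continuing $h$ by the affine function $h(\Gamma)(\gamma+\mu)/(\Gamma+\mu)$. The function $m_E$ is the model (2) fitted at $0$ and $\Gamma$.

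**THEOREM 6.1.** *Let $\gamma>\Gamma$, and let $\tilde V$ range over the value functionals of all obstacles for which $\tilde V=V$ on $[0,\Gamma]$. Then*

- (a) *$\tilde V^*$ takes exactly the values in $(C_V(\Gamma),\infty)$;*
- (b) *$\tilde V(\gamma)$ takes exactly the values in $(m_E(\gamma),m_D(\gamma))$;*
- (c) *$\dfrac{\tilde V^*-\tilde V(\gamma)}{\tilde V^*-\tilde V(\Gamma)}$ takes exactly the values in $\Big(\dfrac{\Gamma+E}{\gamma+E},\,1\Big)$.*

*Proof.* All these obstacles are nontrivial, since $h$ is strongly concave. So (a) is contained in Theorem 2.2.

We next prove the bounds in (b) and (c). By Proposition 4.2, $h_{\tilde V}(s)<h(\Gamma)(s+D)/(\Gamma+D)$ for $s>\Gamma$. Hence $\tilde V(\gamma)<m_D(\gamma)$ by (8).

By Proposition 4.4, $\omega(s)=(s+E)^2\dot{\tilde V}(s)$ is strictly increasing on $[\Gamma,\infty)$, whereas $(s+E)^2\dot m_E(s)\equiv\omega(\Gamma)$. This gives $\tilde V(\gamma)>m_E(\gamma)$. Further, $(s+E)(\tilde V^*-\tilde V(s))$ is the mean of $\omega$ over $(s,\infty)$ with weight $(\,\cdot+E)^{-2}$. It is therefore strictly increasing in $s$, which is the lower bound in (c). The upper bound holds because $\dot{\tilde V}>0$.

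It remains to show that all the values occur. For $\mu\in[D,E)$ and small $\varepsilon\ge0$ continue $h$ to $[\Gamma,\gamma]$ by

$$h(\Gamma)\frac{s+\mu}{\Gamma+\mu}-\varepsilon(s-\Gamma)^2,$$

and continue $V$ by (8) to a function $U\in C^1[0,\gamma]$. For $\varepsilon=0$ we have $U=m_\mu$ and $\dot U>0$ on $[\Gamma,\gamma]$, and

$$E_U(\gamma)=\mu+(E-\mu)\frac{(\gamma+\mu)^2}{(\Gamma+\mu)^2}>\mu ,$$

which is (A3) at $\gamma$. These strict inequalities persist for small $\varepsilon>0$, uniformly for $\mu$ in compact subsets of $[D,E)$. For $\varepsilon>0$ condition (A1) holds as well, because $\mu\ge D$. So $U$ is admissible on $[0,\gamma]$ and is realized by Theorem 2.2. The intermediate value theorem with respect to $\mu$ now proves (b).

For (c), Theorem 2.2 allows any limit $U^*>C_U(\gamma)$. The quotient is continuous in $U^*$ and tends to $1$ as $U^*\to\infty$. As $\varepsilon\to0$ and then $\mu\to E$, we have $C_U(\gamma)\to C_V(\Gamma)$. The value of the quotient at $U^*=C_U(\gamma)$ therefore tends to

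$$\frac{C_V(\Gamma)-m_E(\gamma)}{C_V(\Gamma)-m_E(\Gamma)}=\frac{\Gamma+E}{\gamma+E}.\qquad\square$$

The model (2) uses only the three numbers $V(0)$, $V(\Gamma)$, and $\dot V(\Gamma)$. By Theorem 6.1, knowledge of $V$ on all of $[0,\Gamma]$ gives no better lower bound beyond $\Gamma$, and it gives no upper bound for $V^*$.

**6.2. Feasible case.** Here $A=-\Delta$, and $f$ may vary along with $\psi$ and $\bar\lambda$. We call $(f,\psi,\bar\lambda)$ *feasible data* if $\psi$ is an obstacle, $f,\bar\lambda\in L^2(\Omega)$, and

$$\bar\lambda\ge0,\qquad\bar\lambda\ge f+\Delta\psi,\qquad\operatorname{meas}\{\bar\lambda+\gamma(y_\gamma-\psi)=0\}=0\ \text{ for all }\gamma>0.\tag{21}$$

These are the hypotheses [5, (35)]. Under them $V$ is differentiable and nonincreasing [5, Proposition 4.2 and Corollary 4.3].

With $\varepsilon=1/\gamma$ the penalty in $(P_\gamma)$ equals $|(\varepsilon\bar\lambda+y-\psi)^+|_{L^2}^2/(2\varepsilon)$, which is jointly convex in $(y,\varepsilon)$. Hence $\varepsilon\mapsto V(1/\varepsilon)$ is convex and nondecreasing. The next theorem shows that no further restriction survives rescaling and uniform limits.

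**THEOREM 6.2.** *Let $A=-\Delta$ and $\eta>0$. Let $q$ be continuous, convex, and nondecreasing on $[\varepsilon_1,\varepsilon_2]\subset(0,\infty)$. For every sufficiently large $R$ there are feasible data, consisting of polynomials, such that*

$$|V(R/\varepsilon)-q(\varepsilon)|\le\eta\qquad\text{for }\varepsilon_1\le\varepsilon\le\varepsilon_2 .$$

*Proof.* By approximation we may assume that $q(\varepsilon)=\max_j(p_j+\varepsilon s_j)$, with finitely many $j$ and $s_j\ge0$. Let $(p,s)$ be a continuous map from $[0,1]$ into the convex hull of the points $(p_j,s_j)$ which equals $(p_j,s_j)$ on an interval $\mathcal I_j$ of positive length. Put $\ell_j=|\mathcal I_j|^{-1}\chi_{\mathcal I_j}(\rho_N)$. As $N\to\infty$, $\ell_j\to1$ weakly in $L^2(\Omega)$, and hence $\|\ell_j-1\|_*\to0$.

Fix $0\le\zeta\in C_c^\infty(\Omega)$ with $\int\zeta=1$. For given $N$ and $\nu>0$ choose polynomials $G$ and $\Lambda$ such that, on $\bar\Omega$,

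$$0<\Lambda-\zeta s(\rho_N)<\nu,\qquad-2\varepsilon_2\nu<G-\zeta p(\rho_N)<-\varepsilon_2\nu .$$

After adding a small multiple of a high power of $x_1$ to $\Lambda$, we may assume that $\Delta\Lambda$ is nonconstant and of higher degree than $\Delta G$. We have $\Lambda>0$ on $\bar\Omega$, $G<0$ on $\partial\Omega$, and

$$\zeta\,(p+\varepsilon s)(\rho_N)-2\varepsilon_2\nu\le G+\varepsilon\Lambda\le q(\varepsilon)\zeta .$$

For $\delta>0$ set $f=1/\delta$, $\psi=-\delta G$, and $\bar\lambda=R\delta\Lambda$. The substitution $y=-\delta w$ gives

$$V(R/\varepsilon)=\min_{w\in H}\ \frac{\delta^2}2\|w\|^2+\int_\Omega w+\frac{R\delta^2}{2\varepsilon}|(G+\varepsilon\Lambda-w)^+|_{L^2}^2 .$$

Taking $w=q(\varepsilon)\zeta$, we find

$$V(R/\varepsilon)\le q(\varepsilon)+\tfrac12\delta^2q(\varepsilon)^2\|\zeta\|^2 .$$

By Young's inequality the penalty term is at least $(\ell_j,G+\varepsilon\Lambda-w)-\varepsilon|\ell_j|_{L^2}^2/(2R\delta^2)$. Minimizing over $w$, we obtain for each $j$

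$$V(R/\varepsilon)\ge(p_j+\varepsilon s_j)(\ell_j,\zeta)-\frac{\|\ell_j-1\|_*^2}{2\delta^2}-2\varepsilon_2\nu\int_\Omega\ell_j-\frac{\varepsilon_2|\ell_j|_{L^2}^2}{2R\delta^2}.$$

The asserted estimate follows by choosing, in this order, $\delta$ small, $N$ large, $\nu$ small, and $R$ large.

The first two conditions in (21) hold for large $R$, since $\min_{\bar\Omega}\Lambda>0$. For the third, note that $\bar\lambda+\gamma(y_\gamma-\psi)\in H^2_{\rm loc}(\Omega)$. Almost everywhere on its zero set its Laplacian vanishes, and $-\Delta y_\gamma=f$. Up to a null set, this zero set therefore lies in that of the polynomial $\Delta\bar\lambda-\gamma(f+\Delta\psi)$, which is nonzero by the choice of degrees. $\square$

**7. Path-following algorithms.** We finally apply these results to exact path-following, that is, to Algorithm EP of [5].

**7.1. Infeasible case.** The update [5, (46)] imposes (3), with equality, on the model fitted at $\gamma_k$. With $E_k=E_V(\gamma_k)$ it reads

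$$\gamma_{k+1}+E_k=\frac{\gamma_k+E_k}{\tau_k}.\tag{22}$$

**COROLLARY 7.1.** *Let $\bar\lambda=0$. For every nontrivial obstacle and every $k$, the update* (22) *satisfies*

$$V^*-V(\gamma_{k+1})>\tau_k\,(V^*-V(\gamma_k)).$$

*Every reduction factor in $(\tau_k,1)$ is attained by an obstacle with the same value functional on $[0,\gamma_k]$.*

*Proof.* Apply Theorem 6.1(c) with $\Gamma=\gamma_k$ and $\gamma=\gamma_{k+1}$. $\square$

So (22) always stays below the parameter required by (3), and it is the largest update based on $V|_{[0,\gamma_k]}$ with this property.

More generally, call a rule *value based* if, from a given $\gamma_0>0$, it generates an increasing sequence in which $\gamma_{k+1}$ depends on the obstacle only through $V|_{[0,\gamma_k]}$. This covers models with any number of parameters, fitted to any values and derivatives of this restriction.

**COROLLARY 7.2.** *Let $\bar\lambda=0$. For every value based rule, every $k$, and every $\delta\in(0,1)$ there is a nontrivial obstacle such that, for $j=0,\dots,k$,*

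$$V^*-V(\gamma_j)\ge(1-\delta)(V^*-V(0)),\qquad\|y_{\gamma_j}-y^*\|\ge(1-\delta)\|\hat y-y^*\| .$$

*Proof.* Run the rule for any nontrivial obstacle, and put $\Gamma=\gamma_k$. By Theorem 6.1(a) there are obstacles with the same $V$ on $[0,\Gamma]$ and arbitrarily large $V^*$. They produce the same $\gamma_0,\dots,\gamma_k$ and, by (9), the same numbers $\|\hat y-y_{\gamma_j}\|$. Since $\|\hat y-y^*\|^2=2(V^*-V(0))$, both inequalities hold for large $V^*$. $\square$

The obstacle depends on $k$, so Corollary 7.2 is consistent with convergence for each fixed problem. It shows that a guaranteed reduction needs information beyond $V$, such as bounds on the data or the energy of a feasible point.

**7.2. Feasible case.** In this case [5] fits the model

$$m(\gamma)=C_1-\frac{C_2}{E+\gamma}+\frac{C_3}{\gamma}\tag{23}$$

to $V$ and $\dot V$ at a reference value $\gamma_r$ and at $\gamma_k$. Formula [5, (47)] then takes for $\gamma_{k+1}$ a root of

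$$m(\gamma)-C_1=\tau_k|C_1-V(\gamma_k)| .\tag{24}$$

**PROPOSITION 7.3.** *Let $A=-\Delta$, $0<\alpha<1$, and $0<\tau_0<1$. For every sufficiently large $\gamma_0$, with $\gamma_r=\alpha\gamma_0$, there are feasible polynomial data with the following property. The fitted model* (23) *exists and is unique, it has $E<-\gamma_0$, and* (24) *with $k=0$ has no positive solution.*

*Proof.* The family (23) is invariant under rescaling of $\gamma$. So we work with $\gamma\mapsto V(\gamma_0\gamma)$ and the nodes $\alpha$ and $1$. Consider

$$m_*(\gamma)=\frac1\gamma+\frac4{3-\gamma},$$

which is (23) with $(C_1,C_2,C_3,E)=(0,4,1,-3)$. It decreases on $(0,1]$, with $m_*(1)=3$ and $\dot m_*(1)=0$. The function $q(\varepsilon)=m_*(\min(1,1/\varepsilon))$ is convex, nondecreasing, and $C^1$ on $(0,\infty)$.

Apply Theorem 6.2 with $R=\gamma_0$ on an interval containing $1$ and $1/\alpha$ in its interior. For convex functions, uniform approximation of a $C^1$ function implies approximation of its derivative at interior points. Hence the four interpolation data can be made arbitrarily close to those of $m_*$.

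A nontrivial linear combination of $1$, $\gamma^{-1}$, $(\gamma-3)^{-1}$, and $(\gamma-3)^{-2}$ has a numerator of degree at most three, so it cannot have two double zeros. By the inverse function theorem, the fitted model exists and has parameters close to $(0,4,1,-3)$. It is unique, because the difference of two functions (23) also has a numerator of degree at most three.

In particular, $C_2>C_3>0$ and $E<-1$. Then $m-C_1<0$ on $(-E,\infty)$. On $(0,-E)$ the minimum of $m-C_1$ is $(\sqrt{C_2}+\sqrt{C_3})^2/|E|$, which is close to $3$. The right-hand side of (24) is close to $3\tau_0\in(0,3)$. Hence (24) has no positive solution. $\square$

For these data and starting values the first update is negative or nonreal. The feasible part of the convergence theorem [5, Theorem 6.1] therefore requires an additional hypothesis or a safeguard, since the sign conditions intended for the parameters of (23) do not follow from (21). In the infeasible case no safeguard is needed, because $E_k>\kappa$ for every nontrivial obstacle by (10).
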